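# Flow Matching Is Not Mass-Covering at Limited Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flow matching posterior estimation is expected to be mass-covering: a network that cannot fit the posterior should spread its mass over it. Existing guarantees concern networks whose loss is almost optimal. We study the exact population minimizer over classes that cannot reach this regime, and find that it can miss almost all of the posterior. Our main result is an unconditional exponential separation from maximum likelihood. We construct an inference problem with $d$ parameters that is solved by a vector field with Lipschitz constant $O(\log d)$. For every bound $L$ between this value and nearly $\sqrt d$, the flow matching minimizer over $L$-Lipschitz fields gives probability $e^{-\Omega(d/L^2)}$ to a set that holds almost all posterior mass. This happens for every time prior, and for every Gaussian path under mild conditions on its schedule. On the optimal transport path, the minimizer covers at most one mode of any mixture of sufficiently separated isotropic Gaussians. Finally, we show that gated conditioning can produce credible intervals with vanishing coverage in a two-parameter signal model.

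## 1 Introduction

A posterior estimate used in science should not rule out parameters that explain the data. Neural posterior estimation is trained by maximum likelihood, so it selects the member of the model class with the smallest forward KL divergence. This penalizes missed mass at any network size.

Dax, Wildberger, Buchholz et al. [1] introduced flow matching posterior estimation (FMPE), which replaces the likelihood by a regression loss [2]. They asked how the errors caused by limited capacity manifest, and gave two theoretical reasons to expect mass coverage. First, a Gaussian fitted to a bimodal target by flow matching covers both modes. Second, for sufficiently regular vector fields, the forward KL divergence is at most a constant times the square root of the excess loss, provided that this loss is below one.

Later work has sharpened the second statement [3, 4]. Such bounds are informative only when the network nearly fits the target field. The original question concerns the other case: when the class cannot fit that field, which distribution does flow matching select?

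We answer this question for several natural classes (Tab. 1). We always take the global minimizer of the population loss and integrate its ODE exactly. The failures we find are therefore caused by the objective itself.

| Restriction on the vector field | Distribution selected by flow matching |
|---|---|
| Affine in the parameters | Maximum likelihood Gaussian |
| Sees the data through a fixed summary | Exact posterior given the summary |
| Lipschitz in the parameters | Can miss almost all mass, although the class contains an accurate flow |
| Affine in the data, with arbitrary gates | Can have credible intervals with vanishing coverage |

*Table 1: Population minimizers at limited capacity. The first two rows are elementary, and the last two are our results.*

This paper makes three contributions.

- On the path used in [1], the minimizer over $L$-Lipschitz fields covers at most one mode of an isotropic Gaussian mixture whose modes are much more than $L$ apart (Theorem 1). For two symmetric modes we find the minimizer in closed form, and it misses both (Proposition 1).
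- We give an inference problem on which flow matching needs an exponentially larger Lipschitz bound than maximum likelihood, even when the schedule is chosen with knowledge of the problem (Theorem 2).
- For the amplitude and arrival time of a wave packet, the optimal gated linear network reports an amplitude close to zero, however loud the observed signal typically is (Theorem 3).

## 2 Preliminaries

**Flow matching.** Let $(\theta_1,x)$ be drawn from the simulator, with $\theta_1\in\mathbb R^d$. Throughout, $\xi$ denotes an independent standard Gaussian vector. A Gaussian path is $\theta_t=\alpha_t\theta_1+\sigma_t\xi$. Here $\alpha,\sigma\in C^1[0,1]$ are positive on $(0,1)$, with $\alpha_0=\sigma_1=0$ and $\alpha_1=\sigma_0=1$. The optimal transport (OT) path has $\alpha_t=t$ and $\sigma_t=1-t$. The loss is
$$\mathcal L(v)=\mathbb E\,|v_{t,x}(\theta_t)-\dot\theta_t|^2,$$
where $t$ is drawn from a time prior with positive density. Its unconstrained minimizer is $u_{t,x}(\theta)=\mathbb E[\dot\theta_t\mid\theta_t=\theta,x]$. A field $v$ defines an estimate $q(\theta|x)$ by transporting $\mathcal N(0,I)$ along its ODE.

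**Capacity.** For an integrable profile $L=(L_t)$, let $\mathcal V_L$ consist of the fields for which each $v_{t,x}$ is $L_t$-Lipschitz in $\theta$. The dependence on $t$ and $x$ is unrestricted. We call $B=\int_0^1L_t\,dt$ the *budget*.

The loss over $\mathcal V_L$ decouples across $(t,x)$. Each part is an $L^2$ projection onto a closed convex set, so the minimizer $\hat v$ is unique and **does not depend on the time prior**. We write $\hat q$ for its estimate.

**Mass coverage.** Lipschitz flows have full support, so coverage must be measured quantitatively. We exhibit sets $S$ with large $p(S|x)$ and exponentially small $\hat q(S|x)$. By data processing,
$$\mathrm{D_{KL}}(p\|\hat q)\ge p(S)\log\frac1{\hat q(S)}-\log2.\tag{1}$$
Importance sampling does not repair such an estimate in fewer than about $1/\hat q(S)$ draws, since no draw lands in $S$.

The letters $c,C$ denote positive absolute constants, which may change between occurrences.

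### Related work

Su et al. [3] bound the KL divergence by the loss under regularity assumptions. Huang, Li and Huang [4] find the sharp exponent for fields with Hölder divergence. Fields with small loss and poor samples are constructed in [4, 5], but these fields are not minimizers. On the positive side, Brandon et al. [6] find that linear flow matching resists mode collapse. Sharma et al. [7] find that underfit conditional flows inflate their variance and are approximately calibrated. Our results show that such behavior depends on the class.

The closest work is by Montanari and Vu [8], who make predictions such as those of Ghio et al. [9] rigorous. Assuming an information-computation gap, they show that near-optimal polynomial-time drifts can fail as diffusion samplers. This includes all suitably Lipschitz ones that behave optimally on pure noise. We treat deterministic flows and need no hardness assumption or condition away from the data. We also compare with maximum likelihood over the same class.

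Codes appear as hard targets in [8, 10], and [11] locates large Jacobians at their decoding transition. Salmona et al. [12] use Gaussian isoperimetry to limit what Lipschitz generators can *represent*. We borrow this idea, but apply it to a short time window of a flow whose class can represent the target. Stiffness of the linear schedule on two-mode targets, and schedules that remove it, are studied in [13, 14]. Rescheduling can reduce Lipschitz constants exponentially [14, 15]. Theorem 2 shows a limit to this remedy.

## 3 Flow matching at limited capacity

We first explain the two safe rows of Tab. 1. Regression onto fields affine in $\theta$ depends only on the first two moments of the posterior. It therefore returns the exact field of the moment-matched Gaussian. This accounts for the bimodal example in [1], where flow matching and maximum likelihood have the same solution. Similarly, the minimizer over all functions of $(t,\theta,f(x))$ is the exact field of $p(\theta|f(x))$.

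In both cases the minimizer is the exact field of another distribution. A Lipschitz constraint does not preserve this property.

### 3.1 Probability mass coverage

Consider a posterior
$$p=\sum_{j=1}^Kw_j\,\mathcal N(\mu_j,s^2I),\qquad 0<s\le1.\tag{2}$$
Let $\Delta$ and $R$ be the smallest and largest distances between distinct means.

**Theorem 1.** *Take the OT path and a constant profile with $16/s\le L\le\Delta/6$. In any dimension, there is a set $S$ with*
$$p(S)\ge1-\max_jw_j-\frac{3KR}{\Delta}e^{-\Delta^2/(2L^2)},\qquad \hat q(S)\le Ce^{-c\Delta^2/L^2}.$$

Thus all modes except at most one are missed. The class can follow the modes only after a time of order $1/L$, and by then they are far apart. Until that time the flow has distorted the Gaussian by only a constant factor, so it cannot have filled two of them. Afterwards the minimizer is almost exact on the modes. Since ODE trajectories cannot merge, this accuracy keeps the remaining mass out.

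For two modes the threshold can be located up to constants.

**Proposition 1.** *Let $p=\frac12\mathcal N(-\mu,I)+\frac12\mathcal N(\mu,I)$ with $a=|\mu|\ge1$. Take the OT path and a constant $L\ge2$.*

*(a) If $\varepsilon\in(0,1)$ and $L\ge\log(16a^2/\varepsilon)$, some field in $\mathcal V_L$ has $\mathrm{D_{KL}}(p\|q)\le\varepsilon$.*

*(b) The set $S=\{|\langle\theta,\mu/a\rangle|>a-a/(2L)\}$ has $p(S)\ge1-e^{-a^2/(8L^2)}$ and $\hat q(S)\le e^{-a^2/(60L^2)}$.*

*(c) $\mathrm{TV}(p,\hat q)\le4a/L$.*

For $L\ll a$, central credible intervals along $\mu$ exclude both modes. By (1), the KL divergence is at least of order $a^2/L^2$. A single Gaussian achieves $\frac12\log(1+a^2)$ or less. Standardizing each coordinate does not help, since $\mu=(1,\dots,1)$ already has $a=\sqrt d$.

### 3.2 Changing the path

The failure above occurs near $t=0$, which suggests slowing the path there. We now give a problem for which such tuning does not work.

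**The parity problem.** Let $d$ be a multiple of four and let $s\le1/4$. Draw $\mu$ uniformly from $\{\pm1\}^d$ and set $\theta=\mu+s\xi$. Independently, draw a uniform integer $k\in[d/2,3d/4]$. The observation $x$ consists of $k$ and the parities
$$x_l=\mu_l\prod_{i\in H_{k,l}}\mu_i,\qquad l=k+1,\dots,d,$$
where the sets $H_{k,l}\subseteq\{1,\dots,k\}$ are fixed. The prior is a product measure with covariance $(1+s^2)I$. Each posterior has the form (2), with $2^k$ equally weighted modes.

For a posterior of the form (2), set
$$r_t=\sqrt{\alpha_t^2s^2+\sigma_t^2},\qquad\beta_t=\alpha_t/r_t,\qquad\ell(\beta_t)=L_t/\dot\beta_t.$$
Here $r_t$ is the width of a mode and $\beta_t\in[0,1/s]$ is the signal-to-noise ratio. The function $\ell$ is the capacity per unit of $\beta$, and $\int\ell\,d\beta=B$.

**Assumption 1.** On $(0,1)$ we have $\dot\beta_t>0$ and $L_t\ge2|\dot r_t/r_t|$.

The second condition says that the class can fit a single Gaussian mode with a factor of two to spare.

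**Theorem 2.** *For all sufficiently large $d$, the sets $H_{k,l}$ can be chosen so that the following holds for every $s\le1/4$, every Gaussian path and every profile.*

*(a) Let $\varepsilon\in(0,1)$. If $s^{-2}\ge16\log(6d^2/\varepsilon)$ and $B\ge\log\big(90d^3/(\varepsilon s^3)\big)$, then some field in $\mathcal V_L$ has $\mathrm{D_{KL}}(p(\cdot|x)\|q(\cdot|x))\le\varepsilon$ for every $x$.*

*(b) Suppose that Assumption 1 holds, that $\ell\ge\lambda_0$ for some $0<\lambda_0\le d^{1/5}$, and that $\log\ell$ has total variation $V$ on $[1/2,3]$. Let $\eta\in(0,1)$. For all $x$ outside a set of probability at most $\eta+C(1+V)/\lambda_0$, there is a set $S_x$ with*
$$p(S_x|x)\ge1-\delta,\qquad\hat q(S_x|x)\le\delta,\qquad\delta=Cd^2\exp(-c\eta^2d/B^2).$$

The path is chosen after the problem. If $\ell$ lies between $1$ and a power of $d$ and has boundedly many monotone pieces, then $V=O(\log d)$. A polylogarithmic floor $\lambda_0$ then suffices, so part (b) includes schedules that slow down sharply at selected noise levels.

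**Corollary 1.** *Fix $\varepsilon\in(0,1)$, let $d$ be large, and set $s^{-2}=16\log(6d^2/\varepsilon)$. Take the OT path and any constant $L$ with*
$$C\log(d/\varepsilon)\le L\le\sqrt d/\log d.$$
*The infimum over $\mathcal V_L$ of the expected forward KL divergence, which is the maximum likelihood objective, is at most $\varepsilon$. The flow matching minimizer over the same class satisfies*
$$\mathrm{TV}(p,\hat q)\ge1-2e^{-cd/L^2},\qquad\mathrm{D_{KL}}(p\|\hat q)\ge cd/L^2$$
*for at least 99% of observations.*

The modes of this posterior emerge abruptly, at a noise level that depends on the observation. A single schedule cannot concentrate its budget at all of these levels.

## 4 Gated conditioning

### 4.1 Background

Many applications have few parameters and high-dimensional data. The scarce resource is then the capacity to process $x$. The architecture of [1] lets $(t,\theta)$ gate features of $x$. We study the simplest class of this kind,
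$$v_{t,x}(\theta)=M(t,\theta)\,x+g(t,\theta),\tag{3}$$
with arbitrary measurable $M$ and $g$.

Our model keeps two parameters of a gravitational-wave signal, its arrival time $\tau$ and its amplitude $A$. The prior is $(\tau,A)\sim\mathcal N(0,I_2)$. The frequency-domain data are
$$x=\rho A\,h(\tau)+W,\qquad h_j(\tau)=2^{-n/2}\binom nj^{1/2}e^{i(n+j)\tau},\quad j=0,\dots,n.$$
We identify $\mathbb C^{n+1}$ with $\mathbb R^{2n+2}$, take $W$ standard Gaussian, and set $\rho=n^5$. Since $|h|=1$, the statistic $|x|/\rho$ determines $|A|$ almost exactly. As in [1], we use $\alpha_t=t$ and $\sigma_t=1-(1-\sigma_{\min})t$, here with $\sigma_{\min}=n^{-7}$.

### 4.2 Result

**Theorem 3.** *Let $\hat q$ be generated by the continuous minimizer of $\mathcal L$ over the class (3). If $x$ is drawn from the model and $(\tau',A')\sim\hat q(\cdot|x)$, then*
$$\mathbb P\big(|A'|>8n^{-1/4}\big)=O(n^{-1/8}).$$
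*Consequently, equal-tailed credible intervals for $A$ at any fixed level below one have coverage tending to zero.*

### 4.3 Discussion

The class (3) contains the field that ignores $x$. That field returns the prior, up to the smoothing $\sigma_{\min}$, and has asymptotically exact coverage. Lowering the loss destroys this coverage.

During training, the late-time state lies near the true arrival time, so the network learns to read the amplitude from a matched filter placed there. During sampling, the state almost never finds the arrival time. The filter then sees only noise, and the network drives the amplitude to zero. Theorem 3 concerns a single gated linear layer, and we make no claim that the deep networks trained in [1] fail in this way.

## 5 Conclusions

Mass coverage is not a property of the flow matching objective alone. It holds for affine fields and fixed summaries, and can fail under Lipschitz bounds or gated conditioning. On the parity problem, flow matching needs exponentially more Lipschitz capacity than maximum likelihood. This is consistent with the bound in [1], which assumes a small excess loss.

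Our results concern population minimizers and deterministic sampling, and we have not optimized the constants. Stochastic samplers obey a likelihood bound [16] and may behave differently. The exact threshold in Corollary 1 also remains open. The field $u$ is $4d/s^3$-Lipschitz there, so the threshold lies between $\sqrt d$ and $d$, up to logarithms.

## References

[1] M. Dax, J. Wildberger, S. Buchholz, S. R. Green, J. H. Macke, B. Schölkopf. Flow matching for scalable simulation-based inference. NeurIPS, 2023.

[2] Y. Lipman, R. T. Q. Chen, H. Ben-Hamu, M. Nickel, M. Le. Flow matching for generative modeling. ICLR, 2023.

[3] M. Su, J. Y.-C. Hu, S. Pi, H. Liu. On flow matching KL divergence. arXiv:2511.05480.

[4] D. Huang, T. Li, J. Huang. Conditional flow matching: statistical guarantees and stability of generation. arXiv:2612.42058.

[5] Y. Zhou. Small score and velocity estimation errors do not guarantee Wasserstein convergence in diffusion and flow matching. arXiv:2607.08757.

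[6] J. Brandon, B. Loureiro, N. A. Cayco-Gajic, A. Pellegrino. The balance between feature learning and collapse in dynamical systems-based generative models. arXiv:2611.12156.

[7] N. Sharma, A. Shetty, M. Simchowitz, P. Agrawal. Conditional flow models convert epistemic uncertainty into apparent aleatoric variance. arXiv:2610.29172.

[8] A. Montanari, V. Vu. Computational bottlenecks for denoising diffusions. arXiv:2503.08028.

[9] D. Ghio, Y. Dandi, F. Krzakala, L. Zdeborová. Sampling with flows, diffusion and autoregressive neural networks: a spin-glass perspective. arXiv:2308.14085.

[10] Z. Xun, E. Price. Query lower bounds for diffusion sampling. arXiv:2604.10857.

[11] Distribution-free regularity bounds for diffusion models. arXiv:2612.37978.

[12] A. Salmona, V. De Bortoli, J. Delon, A. Desolneux. Can push-forward generative models fit multimodal distributions? NeurIPS, 2022.

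[13] S. Aranguri, G. Biroli, M. Mézard, E. Vanden-Eijnden. Optimizing noise schedules of generative models in high dimensions. Preprint, 2025.

[14] Y. Chen, E. Vanden-Eijnden, J. Xu. Lipschitz-guided design of interpolation schedules in generative models. arXiv:2509.01629.

[15] P. Tsimpos, Z. Ren, J. Zech, Y. Marzouk. Optimal scheduling of dynamic transport. COLT, 2025.

[16] Y. Song, C. Durkan, I. Murray, S. Ermon. Maximum likelihood training of score-based diffusion models. NeurIPS, 2021.

[17] M. Ledoux. *The Concentration of Measure Phenomenon.* AMS, 2001.

[18] T. S. Han, S. Verdú. Approximation theory of output statistics. IEEE Trans. Inf. Theory, 1993.

[19] D. Guo, S. Shamai, S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. IEEE Trans. Inf. Theory, 2005.

## A A criterion for missed mass

We use two standard tools.

- **Kirszbraun's theorem.** A Lipschitz map from a subset of $\mathbb R^d$ to $\mathbb R^d$ extends to all of $\mathbb R^d$ with the same constant. By projecting, we can keep its values in the closed convex hull of the original values.
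- **Gaussian concentration** [17]. A $\Lambda$-Lipschitz function satisfies $\mathbb P(f(\xi)-\mathbb Ef(\xi)>y)\le e^{-y^2/(2\Lambda^2)}$. The Gaussian measures of two sets at distance $y$ have product at most $e^{-y^2/4}$.

The ODE of $\hat v$ is well posed. By uniqueness and Arzelà–Ascoli, the projection defining $\hat v_t$ depends continuously on the pair $(t,L_t)$, so it is measurable in $t$. Moreover, $|\hat v_t(0)|\le\|u_t\|_{L^2}+L_t\|\theta_t\|_{L^2}$ is integrable.

Fix a posterior (2) and suppose that Assumption 1 holds. Let $J$ have law $(w_j)$, and define
$$Z_\beta=\beta\mu_J+\xi,\qquad m_\beta(z)=\mathbb E[\mu_J\mid Z_\beta=z].$$
Write $\|\cdot\|_\beta$ for the $L^2$ norm under the law of $Z_\beta$. Define $b$ by
$$\hat v_t(\theta)=\frac{\dot r_t}{r_t}\theta+r_t\dot\beta_t\,b_{\beta_t}(\theta/r_t).\tag{4}$$
Then $z=\theta/r_t$ solves $dz/d\beta=b_\beta(z)$. If $\Psi_{\beta,\beta'}$ denotes this flow, then $\hat q$ is the law of $s\Psi_{0,1/s}(\xi)$, while $p$ is the law of $sZ_{1/s}$.

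**Lemma 1.** *The map $b_\beta$ is $2\ell(\beta)$-Lipschitz. Every $\ell(\beta)/2$-Lipschitz map $f$ satisfies*
$$\|b_\beta-m_\beta\|_\beta\le\|f-m_\beta\|_\beta,\qquad\mathbb E|b_\beta(Z_\beta)-\mu_J|^2\le\mathbb E|f(Z_\beta)-\mu_J|^2.$$

*Proof.* At a fixed time we can write $\theta_t=\alpha_t\mu_J+r_t\xi$. Gaussian conditioning gives $\mathbb E[\dot\theta_t\mid J,\xi]=\dot\alpha_t\mu_J+\dot r_t\xi$. Hence $u_t$ is given by (4) with $m$ in place of $b$.

Since $|\dot r_t/r_t|\le L_t/2$, equation (4) gives the Lipschitz bound on $b$. It also shows that substituting $f$ for $b$ yields an $L_t$-Lipschitz field. Minimality of $\hat v_t$ proves the first inequality. Squaring and adding $\mathbb E|m_\beta(Z_\beta)-\mu_J|^2$ proves the second. ∎

**Lemma 2.** *Let $0\le\beta_-<\beta_+\le1/s$ and $E=\exp\big(2\int_{\beta_-}^{\beta_+}\ell\big)$. Suppose that:*

1. *some $\Lambda$-Lipschitz map $F$, with $\Lambda\ge1$, satisfies $\mathbb E|\Psi_{0,\beta_-}(\xi)-F(\xi)|\le\delta_1$;*
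2. *some sets $C_j$, at pairwise distance at least $D$, satisfy $\mathbb P(Z_{\beta_+}\notin C_J)\le\delta_2$;*
3. *$\displaystyle\int_{\beta_+}^{1/s}\exp\Big(2\int_{\beta_+}^\beta\ell\Big)\,\mathbb E|b_\beta(Z_\beta)-\mu_J|\,d\beta\le\delta_3$.*

*Then there is a set $S$ with*
$$p(S)\ge1-\max_jw_j-\delta_2-\delta_3,\qquad\hat q(S)\le\delta_1+15\exp\Big(-\frac{D^2}{16E^2\Lambda^2}\Big).$$

*Proof.* Write $C_j^y$ for the closed $y$-neighborhood of $C_j$. The map $G=\Psi_{\beta_-,\beta_+}\circ F$ is $E\Lambda$-Lipschitz. The sets $G^{-1}(C_j^{2E})$ are therefore at pairwise distance at least $y=(D-4E)_+/(E\Lambda)$.

Relabel the modes so that the Gaussian measures of these sets satisfy $a_1\ge a_2\ge\cdots$. The sums over odd and over even indices are both at least $\frac12\sum_{j\ge2}a_j$. Apply Gaussian concentration to the two corresponding unions. This gives
$$\mathbb P\Big(G(\xi)\in\bigcup_{j\ge2}C_j^{2E}\Big)\le2e^{-y^2/8}\le15\,e^{-D^2/(16E^2\Lambda^2)}.$$
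The first inequality is trivial if $y=0$, and the second uses $(D-4E)_+^2\ge D^2/2-16E^2$.

Set $S=s\,\Psi_{\beta_+,1/s}\big(\bigcup_{j\ge2}C_j^1\big)$. By condition 1 and Markov's inequality, $|\Psi_{0,\beta_+}(\xi)-G(\xi)|\le E$ except with probability $\delta_1$. Since $1+E\le2E$, the bound on $\hat q(S)$ follows.

For the other bound, run the flow backward from $Z_{1/s}$ and call the trajectory $U_\beta$. Since $dZ_\beta/d\beta=\mu_J$, Grönwall's inequality gives
$$|U_{\beta_+}-Z_{\beta_+}|\le\int_{\beta_+}^{1/s}\exp\Big(2\int_{\beta_+}^\beta\ell\Big)|b_\beta(Z_\beta)-\mu_J|\,d\beta.$$
Thus $U_{\beta_+}\in C_J^1$ except with probability $\delta_2+\delta_3$. If in addition $J\ne1$, then $sZ_{1/s}\in S$. ∎

## B Gaussian mixtures on the optimal transport path

On the OT path, $s/\sqrt2\le r_t\le1$ and $|\dot r_t|\le\sqrt2$. Consequently,
$$\Big|\frac{\dot r_t}{r_t}\Big|\le\frac2s,\qquad\beta_t\ge t,\qquad\dot\beta_t=\frac{1-t}{r_t^3}\le\frac2{s^2},\qquad\frac{\dot\beta_t}{\beta_t}\le\frac1t+\frac2s.\tag{5}$$

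**Proof of Theorem 1.** Assumption 1 follows from (5). Define
$$C_j(\beta)=\big\{z:\langle z-\beta\mu_j,\mu_i-\mu_j\rangle\le\beta|\mu_i-\mu_j|^2/4\ \text{ for all }i\big\}.$$
A union bound gives $\mathbb P(Z_\beta\notin C_J(\beta))\le Ke^{-\beta^2\Delta^2/32}$.

For $z\in C_j(\beta)$ and $z'\in C_i(\beta)$ we have $\langle z'-z,\mu_i-\mu_j\rangle\ge\beta|\mu_i-\mu_j|^2/2$. Hence $|z'-z|\ge\beta|\mu_i-\mu_j|/2$. The map equal to $\mu_j$ on $C_j(\beta)$ therefore extends to a $2/\beta$-Lipschitz map $f$ with values in the convex hull of the means.

For $t\ge8/L$, (5) gives $4\dot\beta_t/\beta_t\le L$, that is, $2/\beta\le\ell(\beta)/2$. By Lemma 1,
$$\mathbb E|b_\beta(Z_\beta)-\mu_J|\le R\sqrt K\,e^{-\beta^2\Delta^2/64}\qquad\text{for }\beta\ge\beta_+:=\beta_{8/L}.$$

Apply Lemma 2 with $\beta_-=0$, $F=\mathrm{id}$ and $C_j=C_j(\beta_+)$. Since $\beta_+\ge8/L$, we can take $\delta_1=0$, $E=e^{16}$, $D=4\Delta/L$ and $\delta_2=Ke^{-2\Delta^2/L^2}$. For $\beta\ge8/L$, the assumption $\Delta\ge6L$ gives $2\int_0^\beta\ell\le2L\beta\le\beta^2\Delta^2/128$. The integral in condition 3 is thus at most
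$$R\sqrt K\int_{8/L}^\infty e^{-\beta^2\Delta^2/128}\,d\beta\le\frac{8LR\sqrt K}{\Delta^2}\,e^{-\Delta^2/(2L^2)}.$$
Using $L\le\Delta/6$ and $R\ge\Delta$ completes the proof. ∎

**Proof of Proposition 1(b, c).** Let $y=\langle\theta,\mu/a\rangle$. Here $s=1$, so $|\dot r_t/r_t|\le1$ and $r_t\dot\beta_t\le\sqrt2$. The exact field is linear orthogonally to $\mu$. Along $\mu$ it equals
$$u_t(y)=\frac{\dot r_t}{r_t}y+r_t\dot\beta_t\,a\tanh(\beta_tay/r_t).$$

In one dimension the minimizer is odd, by uniqueness and symmetry. It therefore satisfies $\hat v_t(y)\le Ly$ for $y\ge0$. The pointwise best choice under this constraint is
$$\hat v_t(y)=\min\{u_t(y),Ly\},\qquad y\ge0.$$
This function is concave, vanishes at zero and has slopes in $[-1,L]$. Its odd extension is thus feasible, and is the minimizer.

In higher dimension the law of $\theta_t$ is a product, so the one-dimensional minimum bounds the loss from below on every line parallel to $\mu$. Appending the exact linear components attains this bound and keeps the field $L$-Lipschitz.

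(b) Let $r=r_{1/L}\le1$. We have $|y_{1/L}|\le e|y_0|$. Afterwards, $|y_t|/r_t$ grows at rate at most $\dot\beta_ta$. Therefore
$$|y_1|\le a-\frac{a/L-e|y_0|}{r}.$$
A trajectory can end in $S$ only if $|y_0|>a/(2eL)$. Since $8e^2<60$, the Gaussian tail bound gives the claim for $\hat q$. The claim for $p$ is also a Gaussian tail bound.

(c) We have $\hat v_t(y)=u_t(y)$ whenever $|y|\ge2\sqrt2\,a/L$. Along the exact flow, $|y_t|/r_t$ is nondecreasing, so $|y_t|\ge|y_0|/\sqrt2$. The two flows thus agree when $|y_0|\ge4a/L$. The complementary event has probability at most $4a/L$. ∎

## C Accurate flows with a small budget

Say that a map has *cost* $B_0$ if it is the flow of a time-dependent $1$-Lipschitz field over an interval of length $B_0$. Costs add under composition. By the time change $t\mapsto\int_0^tL$, every map of cost at most $B$ is generated by a field in $\mathcal V_L$.

**Lemma 3.** *Let $a\ge1$ and $0<\zeta\le1/2$, and let $p=\frac12\mathcal N(-a,1)+\frac12\mathcal N(a,1)$. Some map of cost $\log(8a^2/\zeta)$ transports $\mathcal N(0,1)$ to a density $f$ with $\mathrm{D_{KL}}(p\|f)\le2\zeta$.*

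*Proof.* Take $f=(1-\zeta)p+\zeta\,\mathcal N(0,4a^2)$. Then $\mathrm{D_{KL}}(p\|f)\le-\log(1-\zeta)\le2\zeta$. Let $T$ be the increasing transport map, and let $\varphi,\Phi$ be the standard Gaussian density and distribution function. With $y=T(z)$ we have $T'(z)=\varphi(z)/f(y)$. We claim that $1\le T'\le\Lambda:=8a^2/\zeta$.

The density $f$ is a mixture of unit-variance Gaussians, and $\varphi\circ\Phi^{-1}$ is concave. Jensen's inequality gives $f(y)\le\varphi(z)$, which is the lower bound.

For the upper bound we may assume $y\ge0$ by symmetry, and then $0\le z\le y$. If $y\le2a$, then $f(y)\ge\zeta\varphi(1)/(2a)$, so $T'\le2a\sqrt e/\zeta$. If $y>2a$, write $T'$ as the Gaussian hazard rate at $z$ divided by the hazard rate of $f$ at $y$. The first is at most $1+z\le1+y$. The second is at least the smallest hazard rate of the three components, which is at least $y/(4a^2)$. So $T'\le6a^2$, and the claim holds.

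Following the exponential scheduling idea of [15], set
$$T_\tau=\mathrm{id}+\frac{e^\tau-1}{\Lambda-1}(T-\mathrm{id}),\qquad0\le\tau\le\log\Lambda.$$
With $w=(T'-1)/(\Lambda-1)\in[0,1]$, the generating field has derivative $e^\tau w/(1-w+e^\tau w)\in[0,1]$. ∎

Proposition 1(a) follows with $\zeta=\varepsilon/2$.

**Proof of Theorem 2(a).** Split $\theta=(\theta',\theta'')$ after the first $k$ coordinates, and split $\mu$ in the same way. Compose three maps.

1. Apply Lemma 3 to all coordinates of $\theta'$ in parallel, with $a=1/s$ and $\zeta=\varepsilon/(4d)$.
2. Multiply all coordinates by $s$. This costs $\log(1/s)$.
3. Add $g(\theta')$ to $\theta''$, where $g_l(\theta')=x_l\prod_{i\in H_{k,l}}\chi(\theta_i)$ and $\chi(y)$ is $2y$ clipped to $[-1,1]$.

The partial derivatives of $g$ are bounded by $2$, so $g$ is $d$-Lipschitz. To realize step 3, divide $\theta''$ by $d$, add $g(\theta')/d$, and multiply by $d$. This costs $2\log d+1$. The total cost is $\log\big(32e\,d^3/(\varepsilon s^3)\big)\le B$.

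Under the posterior, the coordinates of $\theta'$ are independent symmetric two-mode mixtures. Their marginal contributes at most $2k\zeta\le\varepsilon/2$ to the KL divergence.

Under the model, $\theta''$ given $\theta'$ has law $\mathcal N(g(\theta'),s^2I)$. Under the posterior, $g(\theta')=\mu''$ except with probability $ke^{-1/(8s^2)}$. By convexity, the conditional term in the chain rule is at most
$$\frac{\mathbb E|\mu''-g(\theta')|^2}{2s^2}\le\frac{d^2}{2s^2}e^{-1/(8s^2)}\le3d^2e^{-1/(16s^2)}\le\frac\varepsilon2.\qquad∎$$

## D The parity problem

### D.1 A sharp transition

Let $\bar m_\beta(z)=\tanh(\beta z)$, applied coordinatewise. This is the field $m_\beta$ of the prior. The next lemma adapts the classical random coding and soft covering arguments; see [18].

**Lemma 4.** *There are absolute constants $c_1\in(0,1]$ and $A\ge72$, and numbers $\beta^*_k\in[1,2]$ with $\beta^*_{k+1}-\beta^*_k\ge1/(3d)$, with the following property. For each $k$, the sets $H_{k,l}$ can be chosen so that for all values of the parities:*

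*(i) With $\gamma(\beta)=\min\{\beta^*_k-\beta,1/2\}$,*
$$\int_0^{\beta^*_k}e^{c_1\gamma(\beta)^2d}\,\|m_\beta-\bar m_\beta\|_\beta\,d\beta\le C\sqrt d.$$

*(ii) For $0<\gamma\le1/2$ there are sets $C_j(\gamma)$, at pairwise distance at least $4\gamma\sqrt d/A$, such that*
$$\mathbb P(Z_\beta\notin C_J(\gamma))\le Cd\,e^{-2c_1\gamma^2d}\qquad\text{for all }\beta\ge\beta^*_k+\gamma.$$

*Proof.* Changing the parities only reflects coordinates, so it suffices to find one good choice of sets and parities. Choose both uniformly at random, and write $\mathbb E_H$ for this average. The first $k$ coordinates of the $K=2^k$ means enumerate $\{\pm1\}^k$. Their remaining parts are uniform and pairwise independent. In particular,
$$\frac1K\sum_j\mathbb E_Hf(\mu_j)=2^{-d}\sum_{\mu\in\{\pm1\}^d}f(\mu)\qquad\text{for every }f.\tag{6}$$

*The threshold.* Let $\bar p_\beta$ be the density of $\beta\mu+\xi$ for uniform $\mu$. The log-ratio of the density of $\mathcal N(\beta\mu,I)$ to $\bar p_\beta$ is
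$$\iota(\mu,z)=\beta\langle\mu,z\rangle-\sum_l\log\cosh(\beta z_l).$$
For each $z$, the average of $e^{\iota(\mu,z)}$ over the cube is one. The law of $\iota(\mu,\beta\mu+\xi)$ does not depend on $\mu$. Its mean is $dI(\beta)$, where
$$I(\beta)=\log2-\mathbb E\log\big(1+e^{-2\beta(\beta+\xi_1)}\big)$$
is the mutual information of the binary Gaussian channel. This variable is $2\beta\sqrt d$-Lipschitz in $\xi$. For $\beta\le5/2$, a deviation by $y$ in either given direction therefore has probability at most $e^{-y^2/(50d)}$.

By [19], $I'(\beta)$ equals $\beta$ times the minimum mean squared error of this channel. So $I'$ is continuous, and $0<I'(\beta)\le\beta$ for $\beta>0$. Define $\beta_k^*$ by $dI(\beta_k^*)=\log K$. The Gaussian capacity bound and the inequality $\log(1+y)\le\sqrt y$ give
$$\log2-e^{-\beta^2/2}\le I(\beta)\le\tfrac12\log(1+\beta^2).$$
Hence $\beta_k^*\in[1,2]$, and the spacing follows from $I'\le2$ there. Put $\kappa=\min_{[1/2,5/2]}I'\in(0,1]$, $A=72/\kappa$ and $c_1=\kappa^2/3600$.

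*Below the threshold.* Fix $\beta<\beta_k^*$ and let $\gamma=\gamma(\beta)$, so that $dI(\beta)\le\log K-\kappa\gamma d$. If $p_\beta$ is the density of $Z_\beta$, then
$$p_\beta\,(m_\beta-\bar m_\beta)=\bar p_\beta\sum_jY_j,\qquad Y_j(z)=K^{-1}e^{\iota(\mu_j,z)}\big(\mu_j-\bar m_\beta(z)\big).$$
By (6), $\sum_j\mathbb E_HY_j=0$. Write $Y_j=Y_j'+Y_j''$, where $Y_j'$ is the restriction of $Y_j$ to the event $\iota(\mu_j,z)\le\log K-\kappa\gamma d/2$. Pairwise independence gives
$$\mathbb E_H\Big|\sum_jY_j\Big|\le\Big(\sum_j\mathbb E_H|Y_j'|^2\Big)^{1/2}+2\sum_j\mathbb E_H|Y_j''|.$$
By (6), the first term is at most $2\sqrt d\,e^{-\kappa\gamma d/4}$. By (6) and concentration, the second has $\bar p_\beta$-integral at most $4\sqrt d\,e^{-\kappa^2\gamma^2d/200}$. Since $|m_\beta-\bar m_\beta|\le2\sqrt d$, we obtain
$$\mathbb E_H\|m_\beta-\bar m_\beta\|_\beta^2\le12d\,e^{-\kappa^2\gamma^2d/200}.$$
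The inequalities of Jensen and Markov show that (i) holds with probability at least $3/4$.

*Above the threshold.* Let $\beta=\beta_k^*+\gamma$ with $0<\gamma\le1/2$. By concentration, $\iota(\mu_J,Z_\beta)\ge\log K+2\kappa\gamma d/3$ except with probability $e^{-\kappa^2\gamma^2d/450}$.

Given $(J,\mu_J,\xi)$, pairwise independence and (6) bound the expectation of $\sum_{j\ne J}e^{\iota(\mu_j,Z_\beta)}$ by $K$. So all $j\ne J$ satisfy $\iota(\mu_j,Z_\beta)\le\log K+\kappa\gamma d/3$, except with probability $e^{-\kappa\gamma d/3}$. Subtracting and using $\beta\le3$, we find that
$$\langle\mu_J-\mu_j,Z_\beta\rangle\ge\kappa\gamma d/9\quad\text{for all }j\ne J\tag{7}$$
fails with average probability at most $2e^{-\kappa^2\gamma^2d/450}$.

By Markov's inequality, with probability at least $3/4$ the failure probability is at most $8d\,e^{-\kappa^2\gamma^2d/450}$ for all $\gamma\in\{2^{-1},\dots,2^{-d}\}$ simultaneously. Fix a choice for which this and (i) both hold. For general $\gamma$, define
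$$C_j(\gamma)=\{z:\langle\mu_j-\mu_i,z\rangle\ge\kappa\gamma d/18\ \text{ for all }i\ne j\}.$$
Since $|\mu_i-\mu_j|\le2\sqrt d$, these sets are at distance at least $\kappa\gamma\sqrt d/18=4\gamma\sqrt d/A$. The left side of (7) increases with $\beta$, so rounding $\gamma$ down to a power of two proves (ii). For $\gamma<2^{-d}$ the probability bound is trivial. ∎

### D.2 Proof of Theorem 2(b)

We may assume that $\lambda_0\ge2A$ and $\delta<1$, since otherwise the claim is trivial for large $C$. For small $c$, the condition $\delta<1$ implies $(14B/\eta)^2\le c_1d$. In particular, $1/s\le B\le\sqrt d$.

*Selecting the observations.* Put $\omega=A/\lambda_0\le1/2$ and $I_k=[\beta_k^*-\omega,\beta_k^*+\omega]$. Each point lies in at most $6\omega d+1\le7\omega d$ of these intervals, and there are at least $d/4$ values of $k$. On average over $k$, the variation of $\log\ell$ on $I_k$ is therefore at most $28\omega V$, and $\inf_{I_k}\ell$ is at most $14B$. By Markov's inequality, outside a fraction $28\omega V+\eta$ of the values of $k$, the number $\lambda=\inf_{I_k}\ell$ satisfies
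$$\lambda_0\le\lambda\le14B/\eta,\qquad\lambda\le\ell\le e\lambda\ \text{ on }I_k.$$
Fix such a $k$ and any parities. Put $h=A/\lambda\le\omega$ and $\beta_\pm=\beta_k^*\pm h$.

*Estimates outside the window.* For $\beta\notin(\beta_-,\beta_+)$, let $\gamma=\min\{|\beta-\beta_k^*|,\omega\}\ge h$. We claim that
$$\ell(\beta)\ge A/\gamma,\qquad2\Big|\int_{\beta_k^*}^\beta\ell\Big|\le\tfrac12c_1\gamma^2d.\tag{8}$$
On $I_k$, the first bound follows from $\lambda h=A$. The left side of the second is at most $2e\lambda\gamma$, and $\lambda^2\le c_1d$ gives $c_1\gamma d\ge A\lambda\ge4e\lambda$. Outside $I_k$, the first bound follows from $\lambda_0\omega=A$. The second holds for large $d$, because $B\le\sqrt d$ and $\omega^2d\ge d^{3/5}$.

We now check the three conditions of Lemma 2.

*Condition 1.* Let $F$ be the flow of $\bar m$ from $0$ to $\beta_-$. The map $\bar m_\beta$ is $\beta$-Lipschitz, and $\beta\le2\le\ell/2$ on this range. So $F$ is $e^2$-Lipschitz, and Lemma 1 gives $\|b_\beta-m_\beta\|_\beta\le\|\bar m_\beta-m_\beta\|_\beta$.

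The Jacobian of $m_\beta$ is $\beta\,\mathrm{Cov}(\mu_J|Z_\beta)$, of norm at most $\beta d$. Its flow $X_\beta$, started at $\xi$, is therefore well defined and has the law of $Z_\beta$. Compare the flows of $b$ and of $\bar m$ with $X$ by Grönwall's inequality, evaluating both errors along $X$. By (8) and Lemma 4(i),
$$\mathbb E|\Psi_{0,\beta_-}(\xi)-F(\xi)|\le2\int_0^{\beta_-}e^{c_1\gamma^2d/2}\|m_\beta-\bar m_\beta\|_\beta\,d\beta\le C\sqrt d\,e^{-c_1h^2d/2}.$$

*Condition 2.* The sets $C_j(h)$ give $D=4\sqrt d/\lambda$ and $\delta_2=Cd\,e^{-2c_1h^2d}$.

*Condition 3.* For $\beta\ge\beta_+$, the map equal to $\mu_j$ on $C_j(\gamma)$ is $A/(2\gamma)$-Lipschitz. By (8), this constant is at most $\ell(\beta)/2$. Extend the map with values in $[-1,1]^d$. Lemmas 1 and 4(ii) then give
$$\mathbb E|b_\beta(Z_\beta)-\mu_J|\le Cd\,e^{-c_1\gamma^2d}.$$
Using (8) and $1/s\le\sqrt d$, we can take $\delta_3=Cd^{3/2}e^{-c_1h^2d/2}$.

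Finally, $E\le\exp(4he\lambda)=e^{4eA}$ is bounded by an absolute constant, and $\max_jw_j\le2^{-d/2}$. Lemma 2 gives the claim with error $Cd^2e^{-cd/\lambda^2}$. Substituting $\lambda\le14B/\eta$ completes the proof. ∎

### D.3 Proof of Corollary 1

The first claim is Theorem 2(a). By (5), Assumption 1 holds and $\ell\ge Ls^2/2$. As a function of $\beta$,
$$\dot\beta=\sqrt{1-s^2\beta^2}\,\big(\beta+\sqrt{1-s^2\beta^2}\big)^2.$$
Since $s\le1/4$, the variation $V$ is bounded by an absolute constant.

Take $\eta=1/200$ and $\lambda_0=\min\{Ls^2/2,d^{1/5}\}$. If the constant in the lower bound on $L$ is large, the exceptional probability is below $1/100$. Since $d/L^2\ge\log^2d$, the factor $Cd^2$ can be absorbed into the exponential. This proves the total variation bound, and (1) gives the KL bound. ∎

## E The gated network

**Proof of Theorem 3.** *The minimizer.* Put
$$R_t=\sqrt{t^2+\sigma_t^2},\qquad z=\theta_t/R_t,\qquad\phi=\arctan(t/\sigma_t),\qquad\nu=\cos\phi.$$
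Given $\theta_t$, the parameter $\theta_1=(\tau,A)$ has law $\mathcal N(m,\nu^2I)$, where $m=(b,a)=z\sin\phi$. Moments below are conditional on $\theta_t$. Let $\bar h=\mathbb Eh(\tau)$, so that $\bar x=\mathbb Ex=\rho a\bar h$.

The regression label is $(\theta_1-(1-\sigma_{\min})\theta_t)/\sigma_t$. The minimizer over (3) replaces $\theta_1$ in this label by its best affine predictor $m+G(x-\bar x)$, where $G=\mathrm{Cov}(\theta_1,x)\,\mathrm{Cov}(x)^{-1}$. For $G=0$ the resulting flow keeps $z$ constant. Since $\dot\phi=R_t^{-2}$, the ODE becomes
$$\frac{dz}{d\phi}=\frac{G(x-\bar x)}\nu.\tag{9}$$
From $\mathrm{Cov}(x)\succeq I$ and $G\,\mathrm{Cov}(x)\,G^\top\preceq\nu^2I$, we get
$$\|G\|\le\nu,\qquad\|G\|\le\|\mathrm{Cov}(\theta_1,x)\|\le\rho(1+2n|a|)\,e^{-n^2\nu^2/2}.\tag{10}$$
The last step uses $\mathrm{Cov}(A,x)=\rho\nu^2\bar h$, $\mathrm{Cov}(\tau,x)=\rho a\nu^2\,\mathbb Eh'(\tau)$, and the fact that all frequencies lie in $[n,2n]$. The field (9) is smooth with linear growth, so its flow is well defined.

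We also use the overlap
$$Q(y)=\langle h(y),h(0)\rangle=\cos(3ny/2)\cos^n(y/2).$$
It satisfies $0\le1-Q(y)\le2n^2y^2$ and $|Q(y)|\le\exp\big(-n\,\mathrm{dist}(y,2\pi\mathbb Z)^2/8\big)$.

*The mean term.* Let $G_\tau$ and $G_A$ be the rows of $G$. The orthogonal map $x_j\mapsto e^{2i(n+j)b}\,\overline{x_j}$ sends $h(\tau)$ to $h(2b-\tau)$. It preserves the conditional law of $x$, fixes $\bar h$, and reverses the sign of $\mathrm{Cov}(\tau,x)$. Hence $G_\tau\bar x=0$.

For the other row, $G_A\bar x=\Gamma a$, where $\Gamma=G_A\mathrm{Cov}(x,A)/\nu^2\in[0,1]$ is the fraction of the variance of $A$ explained by the regression. Comparison with the predictor $\langle x,h(b)\rangle/\rho$ gives
$$1-\Gamma\le12(a^2+\nu^2)\,n^4\nu^2+(\rho\nu)^{-2}.\tag{11}$$

*The signal term.* Let $Y=\rho Ah(\tau)$ and $U=\theta_1-m-G(Y-\bar x)$. The normal equations give $G=\mathbb E[UY^\top]$. The prediction error is $U-GW$, with $W$ independent of $U$, so $\mathbb E|U|^2\le2\nu^2$. By Cauchy–Schwarz, for any $\tau^*$,
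$$|Gh(\tau^*)|\le\sqrt2\,\nu\rho\,\big(\mathbb E[A^2Q(\tau-\tau^*)^2]\big)^{1/2}.\tag{12}$$

*The trajectory.* Let the observation be $x=\rho A^*h(\tau^*)+W$, and let $z^0$ be the independent starting point of the sampler. With probability $1-O(n^{-1/8})$,
$$|z^0|\le\log n,\qquad|A^*|\le\log n,\qquad|W|\le2\sqrt n,\qquad\mathrm{dist}(z^0_\tau-\tau^*,2\pi\mathbb Z)\ge3n^{-1/8}.$$
Work on this event, with $n$ large. Follow the trajectory for as long as $|z_\tau-z_\tau^0|\le\frac12n^{-1/8}$ and $|z_A|\le1+\log n$.

While $\nu\ge n^{-3/4}$, (10) bounds the speed in (9) by $n^Ce^{-\sqrt n/2}\le1/n$.

The remaining range of $\phi$ has length at most $2n^{-3/4}$. In this range $|b-z_\tau|\le\nu^2|z_\tau|$, so $\mathrm{dist}(b-\tau^*,2\pi\mathbb Z)\ge2n^{-1/8}$. The event $|\tau-b|>n^{-1/8}$ has conditional probability at most $e^{-n^{5/4}/2}$. Off that event, $|Q(\tau-\tau^*)|\le e^{-n^{3/4}/8}$. Hence (12) gives $|G\rho A^*h(\tau^*)|\le\nu$. Also $|GW|\le2\nu\sqrt n$, by (10). Equation (9) now reads
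$$\frac{dz_\tau}{d\phi}=f_\tau,\qquad\frac{dz_A}{d\phi}=-\Gamma\tan\phi\;z_A+f_A,\qquad|f|\le3\sqrt n.$$
The forcing $f$ integrates to at most $6n^{-1/4}$, and $\Gamma\ge0$. The trajectory therefore never leaves the region specified above.

By (11), $\Gamma\ge1/2$ for $n^{-4}\le\nu\le n^{-3}$. Thus $\int\Gamma\tan\phi\,d\phi\ge\frac12\log n$, and at the final time
$$|A'|=R_1|z_A|\le R_1\big(n^{-1/2}(1+\log n)+6n^{-1/4}\big)\le8n^{-1/4}.$$
This proves the first claim.

By Markov's inequality, an equal-tailed credible interval of fixed level lies in $[-8n^{-1/4},8n^{-1/4}]$ with probability tending to one. The true amplitude is standard Gaussian, so it lies there with probability tending to zero. ∎
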